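\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathcal N}
\newcommand{\DD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Diag}{Diag}

\title{The Overlapping Group Lasso Proximal Mapping:\\ Doubly Logarithmic Complexity and Exact Sparsity Patterns\\ in Unit-Cost Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal gradient methods for the overlapping group Lasso depend on a proximal mapping that must be computed iteratively. Even a linear convergence guarantee is too weak to reveal the zeros of this mapping efficiently, because its nonzero entries can be doubly exponentially small. We present a Newton-type method that computes the mapping to accuracy $\eps$, relative to the input, by solving $O(\nu\log\nu\,\log\log(\nu/\eps))$ diagonally dominant linear systems. Here $\nu$ is the number of variables plus the number of groups. The bound is global and holds for weighted Euclidean group norms with any overlaps and any input. It involves no condition number and no nondegeneracy assumption. We count exact arithmetic operations at unit cost, and the dependence of the operation count on $\eps$ is optimal. For rational data, the method finds the exact sparsity pattern in polynomially many such operations. A polynomial bound on the bit complexity of this task would place the sum-of-square-roots problem in P.
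\end{abstract}

\section{Introduction}

A central model of structured sparse estimation is
\begin{equation}\label{model}
\min_{x\in\RR^n}\ f(x)+R(x),\qquad
R(x)=\sum_{j=1}^J\|W_jx\|,\qquad W_jx=(w_{ij}x_i)_{i\in G_j}.
\end{equation}
Here $f$ is smooth and convex, $\|\cdot\|$ is the Euclidean norm, the weights $w_{ij}$ are positive, and the nonempty groups $G_j\subseteq\{1,\dots,n\}$ may overlap. Singleton groups supply an $\ell_1$ term, so \eqref{model} includes the overlapping sparse-group Lasso. Up to a rescaling of the weights, each iteration of FISTA \cite{BT09}, or of the variant C-FISTA of Garner and Zhang \cite{GZ21}, asks for
\begin{equation}\label{prox}
x^*=\Prox_R(d)=\arg\min_x\ P(x),\qquad P(x):=\tfrac12\|x-d\|^2+R(x).
\end{equation}
This is the step that selects variables.

Exact methods for \eqref{prox} are known in special cases. Disjoint groups with an $\ell_1$ term admit a closed form, which is derived in \cite{GZ21} from Fenchel duality. Tree-structured groups can be processed one after another \cite{JMOB11}. If the Euclidean norms are replaced by $\ell_\infty$ norms with one weight per group, network flows handle all overlaps \cite{MJOB11}.

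For Euclidean norms with general overlaps, the available methods are approximate. The dual first-order method of Yuan, Liu and Ye \cite{YLY11}, which serves as the subroutine in \cite{GZ21}, has a sublinear worst-case guarantee. Interior point methods need a number of iterations proportional to $\sqrt J\log(1/\eps)$; see \cite{CMMP13}. Algorithms for the related concave generalized flow problem are also approximate \cite{V14,TS26}. The usual superlinear guarantees for Newton-type methods hold in a neighborhood that depends on the instance. Dai and Robinson \cite{DR22} prove support identification for inexact proximal methods under nondegeneracy, and Bai, Poon and Liang \cite{BPL26} develop adaptive dimension reduction for overlapping groups.

Two questions remain. Is linear convergence the best guarantee that holds for every input? Can the zeros of $x^*$ be found exactly? The questions are connected. We will see that $0<\|x^*\|\le 2^{-2^{n-1}}$ can occur with unit weights and data in $\{\frac12,1\}$. A linear rate resolves such a vector only after exponentially many iterations. General decision procedures for polynomial systems also take exponential time.

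\subsection{Main Contributions}

Let $J\ge1$ and $0<\eps\le\frac12$, and put
\[
\nu=n+J,\qquad N=n+\sum_j|G_j|,\qquad \Lambda=\log_2\log_2(\nu/\eps).
\]
Then $2\le\nu\le N\le\nu^2$. An \emph{operation} is an exact addition, subtraction, multiplication, division or comparison. Algorithms may use finitely many rational constants. They may not take roots or logarithms, or round, at unit cost.

Our first contribution is an algorithm that returns $x$ with $\|x-x^*\|\le\eps\|d\|_\infty$ after $O(\nu\Lambda\log\nu)$ linear systems and $O(\nu^4\Lambda\log\nu)$ operations (Theorem~\ref{thm:main}). The constants are absolute. Thus the dependence on accuracy that Newton's method has near a regular solution is available from a cold start, for every instance, however degenerate.

The second contribution is exact. For rational data of total bit length $\tau$, the support of $x^*$ is found in $O(\nu^4(N+\log\tau)\log\nu)$ operations (Theorem~\ref{thm:exact}). To our knowledge, no polynomial bound was known for general overlaps in this model.

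The third contribution describes the limits of these results (Proposition~\ref{prop:limits}). At least $\log_2\log_2(1/\eps)-O(1)$ operations are needed even for one group. Moreover, testing whether $x^*=0$ is at least as hard as the sum-of-square-roots problem. Our bounds concern the subproblem \eqref{prox}. They are not bit-complexity bounds, and they do not solve \eqref{model} for general $f$.

The method borrows several ideas. The variational form of the norm is standard \cite{BJMO12}. Newton steps with Laplacian matrices in multiplicative coordinates appear in matrix scaling \cite{CMTV17}. Contraction of heavy arcs comes from strongly polynomial flow algorithms \cite{O93,V17}, and long jumps along a central path from Vavasis and Ye \cite{VY96}. Ye \cite{Y94} combined bisection with Newton's method to obtain doubly logarithmic bounds for scalar equations. The passage from very fast convergence to exact decisions follows Tiwari \cite{T92} and Etessami, Stewart and Yannakakis \cite{ESY17}.

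The new ingredient is a description of the central path of \eqref{prox}. Between at most $2\nu$ combinatorial events, the variables move in clusters of nearly fixed shape. Suitable scales for these clusters solve a fixed-point equation whose map contracts logarithms by the factor $\frac12$.

\subsection{Organization of the Paper}

Section~\ref{sec:network} rewrites \eqref{prox} on a graph and develops the Newton steps. Section~\ref{sec:alg} states and analyzes the algorithm. Section~\ref{sec:exact} uses duality to recover the exact support. Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:concl} lists open questions.

\section{A Network Formulation}\label{sec:network}

\subsection{The Reformulated Model}

If $d=0$, then $x^*=0$. Otherwise we change signs of coordinates and divide $d$ and the weights by $\|d\|_\infty$. We may thus assume $d\ge0$ and $\|d\|_\infty=1$, in which case $x^*\ge0$.

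Let $\bar w=4n^2/\eps^2$, and fix at zero every variable that has a weight above $\bar w$. Since $R(x^*)\le P(0)\le n/2$, such a variable satisfies $x_i^*\le n/(2\bar w)$. Setting these entries of $x^*$ to zero does not increase $R$, and increases $P$ by at most $n^2/(2\bar w)=\eps^2/8$. We will solve the remaining problem to within $\eps^2/8$ in objective value. We keep the notation $P$ for it, and $\nu$ and $N$ remain upper bounds for its size.

Introduce a variable $t_j>0$ for each group. For $z=(x,t)>0$ define the convex function
\[
\Psi(z)=\sum_i\Big(\frac{x_i^2}{2}-d_ix_i\Big)+\sum_j\Big(\frac{t_j}{2}+\frac{\|W_jx\|^2}{2t_j}\Big).
\]
Then $\inf_{t>0}\Psi(x,t)=P(x)-\frac12\|d\|^2$.

Let $V$ index the entries of $z$, and add a \emph{ground} vertex $0$ with $z_0=1$. Draw an arc from each variable to the ground and to each group containing it. With at most $\nu$ vertices in $V$ and at most $N$ arcs, we have
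\begin{equation}\label{net}
\Psi(z)=\sum_{v\in V}b_vz_v+\sum_e m_e(z),\qquad
m_e(z)=c_e\frac{z_u^2}{z_v}\quad\text{for } e=(u,v),
\end{equation}
where $c_e>0$. A \emph{point} is a positive vector $z$ with $z_0=1$. Its \emph{residual} $g(z)\in\RR^V$ is
\[
g_v(z)=z_v\,\partial_v\Psi(z)=b_vz_v+2\sum_{e\text{ out of }v}m_e(z)-\sum_{e\text{ into }v}m_e(z).
\]
Products, quotients and inequalities of vectors are taken entrywise.

If $g(z)\ge0$, convexity gives
$\Psi(z')\ge\Psi(z)+g(z)^\top(z'/z-\one)\ge\Psi(z)-\|g(z)\|_1$
for every point $z'$. Therefore
\begin{equation}\label{gap}
g(z)\ge0\quad\Longrightarrow\quad P(x)-\min P\le\|g(z)\|_1 .
\end{equation}

Set $X=2N\bar w$, and define the levels
\[
\eta_k=4^{-k}X^2/2,\qquad \NN_k=\{z:\ \eta_k\one\le g(z)\le4\eta_k\one\}.
\]
These sets are neighborhoods of the central path $g(z)=\eta\one$. The point $z^0$ with $x_i=X$ and $t_j=2X^2$ has residuals
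$X^2-d_iX+\frac12\sum_jw_{ij}^2$ and $X^2-\frac14\sum_iw_{ij}^2$.
Hence $z^0\in\NN_0$.

Let $K$ be the least power of two with $4N\eta_K\le\eps^2/8$. It is found by repeated squaring, and
\[
\log_2N\le K=O(\log(\nu/\eps)),\qquad \log_2K=O(\Lambda).
\]
By \eqref{gap}, it suffices to find a point of $\NN_K$.

\subsection{Comparison of Points}

Lemmas~\ref{lem:compare}--\ref{lem:newton} hold for every function of the form \eqref{net}. For two points $z,z'$, write $y=z'/z$ and $\varrho_e=y_u/y_v$ for $e=(u,v)$. Direct substitution gives
\begin{equation}\label{diff}
\frac{g_v(z')}{y_v}-g_v(z)
=\sum_{e\text{ out of }v}2m_e(z)(\varrho_e-1)-\sum_{e\text{ into }v}m_e(z)(\varrho_e^2-1).
\end{equation}

\begin{lemma}\label{lem:compare}
Suppose $g(z)>0$.
\begin{itemize}
\item[(a)] If $\theta\ge1$ and $g(z')\le\theta g(z)$, then $z'\le\theta z$.
\item[(b)] If $z'\le z$ and $g(z')\ge0$, then $2m_e(z)|\varrho_e-1|\le\|g(z)\|_1$ for every arc $e$.
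\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $v$ maximize $y$, and suppose $y_v>1$. Then $v\ne0$, and the right side of \eqref{diff} is nonnegative. Thus $y_vg_v(z)\le g_v(z')\le\theta g_v(z)$.

(b) Let $e=(u,v)$ have $y_u\ne y_v$. Let $S$ consist of the vertices at which $y$ is at most $\min(y_u,y_v)$. Since $y\le1=y_0$, the ground is not in $S$. Sum \eqref{diff} over $S$. The left side is at least $-\|g(z)\|_1$. On the right side:
\begin{itemize}
\item an arc inside $S$ contributes $-m(\varrho-1)^2$;
\item an arc leaving $S$ has $\varrho<1$ and contributes $-2m|\varrho-1|$;
\item an arc entering $S$ has $\varrho>1$ and contributes at most $-2m|\varrho-1|$.
\end{itemize}
All contributions are nonpositive, and $e$ either leaves or enters $S$.
\end{proof}

\subsection{Rational Newton Steps}

Let $L=L(z)$ be the grounded Laplacian with arc weights $2m_e(z)$. That is, $L$ is the symmetric matrix on $\RR^V$ with
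\[
\omega^\top L\omega=\sum_{e=(u,v)}2m_e(z)(\omega_u-\omega_v)^2,\qquad \omega_0:=0.
\]
All of our Newton updates have the form
\[
z_v^+=z_v\,\phi(\omega_v),\qquad \phi(s)=1+s-s^2.
\]
The quadratic term in $\phi$ is chosen to make every linearization error nonnegative.

\begin{lemma}\label{lem:expand}
If $\|\omega\|_\infty\le\frac1{20}$, then
\[
g(z^+)=\phi(\omega)\,g(z)+\phi'(\omega)\,(L\omega)+\rho,
\qquad \rho\ge0,\quad \|\rho\|_1\le4\,\omega^\top L\omega .
\]
\end{lemma}

\begin{proof}
Put $y_v=\phi(\omega_v)$. By \eqref{diff}, an arc $e$ between $v$ and $v'$ contributes $m_e(z)\psi(\omega_{v'})$ to $g_v(z^+)-y_vg_v(z)$. Here
\[
\psi(s)=2y_v\Big(\frac{y_v}{\phi(s)}-1\Big)\ \text{ if $e$ leaves $v$},\qquad
\psi(s)=y_v-\frac{\phi(s)^2}{y_v}\ \text{ if $e$ enters $v$}.
\]
In both cases $\psi(\omega_v)=0$ and $\psi'(\omega_v)=-2\phi'(\omega_v)$. The second derivatives are
\[
4y_v^2(\phi'^2+\phi)/\phi^3\qquad\text{and}\qquad(4\phi-2\phi'^2)/y_v .
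\]
For $|s|\le\frac1{20}$ we have $0.94\le\phi\le1.05$ and $0.9\le\phi'\le1.1$. The second derivatives therefore lie in $[0,13]$ and $[0,3]$, respectively. By Taylor's theorem, the remainders at the two ends of an arc are nonnegative and total at most $8m_e(z)(\omega_v-\omega_{v'})^2$.
\end{proof}

At a point with $g=g(z)>0$, a \emph{step with right side $r$} solves $(L+\Diag g)\omega=r$ and moves to $z^+$. If $g\ge\eta\one>0$, the step with $r=-(g-\eta\one)/20$ is called a \emph{descent step with target $\eta$}.

\begin{lemma}\label{lem:newton}
Suppose $g=g(z)>0$ and $|r|\le\frac1{20}(L+\Diag g)\one$. Then $\|\omega\|_\infty\le\frac1{20}$ and
\begin{equation}\label{step}
g(z^+)=g+(\one-2\omega)\,r+\rho',\qquad \rho'\ge0,\quad \|\rho'\|_1\le\|r\|_1/5 .
\end{equation}
In particular, a descent step satisfies
\[
g(z^+)\ge\eta\one,\qquad \|g(z^+)-\eta\one\|_1\le\tfrac{24}{25}\,\|g-\eta\one\|_1 .
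\]
\end{lemma}

\begin{proof}
The matrix $L+\Diag g$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore nonnegative, which gives the bound on $\omega$.

Insert $L\omega=r-g\omega$ in Lemma~\ref{lem:expand} and use $\phi(s)-s\phi'(s)=1+s^2$. This yields \eqref{step} with $\rho'=g\omega^2+\rho$, and $\|\rho'\|_1\le4\omega^\top r\le\|r\|_1/5$.

A descent step meets the hypothesis because $L\one\ge0$. It has $\omega\le0$, so $1\le1-2\omega_v\le1.1$. Both claims now follow from \eqref{step}, as $1-\frac1{20}+\frac1{100}=\frac{24}{25}$.
\end{proof}

The next procedure repairs a rough prediction, whose residuals may have either sign.

\begin{lemma}\label{lem:correct}
There is a procedure $\mathrm{Correct}(\hat z,\ell,Q)$, for $Q\ge2$, that takes $O(\log(\nu Q))$ steps and either returns a point of $\NN_\ell$ or reports failure. It succeeds whenever
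\begin{equation}\label{good}
\|g(\hat z)\|_\infty\le Q\eta_\ell\qquad\text{and}\qquad z'\le Q\hat z\ \text{ for some } z'\in\NN_\ell .
\end{equation}
\end{lemma}

\begin{proof}
Write $\eta=\eta_\ell$. Report failure if $\|g(\hat z)\|_\infty>Q\eta$. Otherwise add an arc from each $v\in V$ to the ground, with value
\[
\kappa_v=\pi\,(z_v/\hat z_v)^2,\qquad\text{initially }\pi=Q\eta .
\]
The enlarged network has residual $\tilde g=g+2\kappa$. At $z=\hat z$ we have $2\eta\one\le\tilde g\le3Q\eta\one$. All steps below are taken in the enlarged network.

First repeat the following until $\pi\le\eta/(18Q^2)$: take a step with right side $\kappa/10$, and then multiply $\pi$ by $\frac{24}{25}$. Lemma~\ref{lem:newton} applies, because the enlarged Laplacian satisfies $L\one\ge2\kappa$.

By \eqref{step}, the step raises $\tilde g$ by at least $0.09\kappa$, where $\kappa$ is the value before the step. The change in $\pi$ lowers $\tilde g$ by at most $\frac2{25}(1.05)^2\kappa<0.09\kappa$. Thus $\tilde g\ge2\eta\one$ is preserved. Also, $\|\tilde g\|_1+\|\kappa\|_1$ at most doubles in each repetition. There are $O(\log Q)$ repetitions, so afterwards $\|\tilde g\|_1\le\nu Q^{O(1)}\eta$.

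Next take descent steps with target $2\eta$ until $\tilde g\le3\eta\one$. This requires $O(\log(\nu Q))$ steps. Return the resulting point $z$ if it lies in $\NN_\ell$, and report failure otherwise.

Suppose \eqref{good} holds. In the original network, $g(z)\le3\eta\one\le3g(z')$. Lemma~\ref{lem:compare}(a) gives $z\le3z'\le3Q\hat z$. Hence $2\kappa\le18Q^2\pi\one\le\eta\one$, and $g(z)=\tilde g-2\kappa\ge\eta\one$.
\end{proof}

\section{A Doubly Logarithmic Algorithm}\label{sec:alg}

Descent steps alone reach $\NN_K$ from $z^0$ in $O(K)$ steps. To replace $K$ by $\log K$, we must cross many levels at once. Fix
\[
M_1=32N^2,\qquad M_2=2^{17}N^4,\qquad M_3=2^{25}N^5,\qquad Q=2^{35}N^6 .
\]
The profile and the predictor used in the algorithm are defined in Sections~\ref{sec:profile} and~\ref{sec:predictor}.

\medskip
\noindent\rule{\textwidth}{0.6pt}\\
\textbf{Algorithm 1} Cluster Newton method
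\begin{description}
\item[Step 0.] Set $k=0$, $z=z^0$ and $E_1=E_2=\emptyset$.
\item[Step 1.] For $i=1,2$, add to $E_i$ every arc with $m_e(z)\ge M_i\eta_k$. The \emph{clusters} are the connected components of $(V\cup\{0\},E_1)$, with directions ignored. A cluster is \emph{rigid} if the arcs of $E_2$ connect it; singletons are rigid. Choose a root $o_C$ in each cluster $C$, with $o_C=0$ if $0\in C$.
\item[Step 2.] Compute the profile $\bar z$.
\item[Step 3.] Set $\ell=k$ and store $z$. For $i=\log_2K,\dots,1,0$, if $\ell+2^i\le K$, form the predictor $\hat z$ for level $\ell+2^i$ and run $\mathrm{Correct}(\hat z,\ell+2^i,Q)$. On success, store its output in place of the stored point and increase $\ell$ by $2^i$.
\item[Step 4.] If $\ell=K$, output the $x$-part of the stored point. Otherwise take descent steps with target $\eta_{\ell+1}$ from that point until reaching $\NN_{\ell+1}$. Call the result $z$, set $k=\ell+1$, and go to Step 1.
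\end{description}
\noindent\rule{\textwidth}{0.6pt}
\medskip

A pass through Steps 1--4 is a \emph{phase}. In what follows, $z\in\NN_k$ is the starting point of the current phase.

\subsection{Clusters and Their Profiles}\label{sec:profile}

\begin{lemma}\label{lem:persist}
Every arc of $E_i$ has $m_e(z)\ge M_i\eta_k/8$. Moreover, let $z'\in\NN_\ell$ with $\ell>k$, and put $y=z'/z$. Then
\[
\frac{\eta_\ell}{4\eta_k}\le y_v\le1\ \text{ for all } v,\qquad
\frac12\le\frac{y_v}{y_{o_C}}\le2\ \text{ for } v\in C .
\]
\end{lemma}

\begin{proof}
We have $g(z')\le g(z)\le(4\eta_k/\eta_\ell)g(z')$. Lemma~\ref{lem:compare} gives the first bounds on $y$, together with
\begin{equation}\label{ratio}
m_e(z)\,|\varrho_e-1|\le2\nu\eta_k .
\end{equation}
If $m_e(z)\ge M_i\eta_k$ for $e=(u,v)$, then $\varrho_e\ge\frac12$, so $m_e(z')=m_e(z)\varrho_ey_u\ge M_i\eta_\ell/8$. This argument holds for points at any two distinct levels. Applying it from the phase in which $e$ entered $E_i$ proves the first assertion.

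For $e\in E_1$, inequality \eqref{ratio} now gives $|\varrho_e-1|\le1/(2\nu)$. Each vertex is joined to its root by at most $\nu$ such arcs, and $(1-\frac1{2\nu})^\nu\ge\frac12$.
\end{proof}

Let $\Psi_C$ consist of the terms of \eqref{net} that involve only vertices of $C$, and let $g^C$ be its residual. Every arc between clusters has $m_e(z)<M_1\eta_k$. Therefore
\begin{equation}\label{internal}
\sum_{v\in C\setminus\{0\}}|g^C_v(z)|\le(4\nu+2NM_1)\eta_k\le3NM_1\eta_k .
\end{equation}

\begin{lemma}\label{lem:profile}
With $O(\Lambda)$ linear systems one can compute a point $\bar z$, the \emph{profile}, with the following properties. It equals $z$ at all roots and on all nonrigid clusters, it satisfies $z/2\le\bar z\le2z$, and on each rigid cluster
\[
\sum_{v\in C\setminus\{o_C\}}|g^C_v(\bar z)|\le\eta_K .
\]
\end{lemma}

\begin{proof}
Treat a rigid cluster as a separate network whose root is held fixed as the ground. Lemma~\ref{lem:expand} applies to it, since its proof does not use the value at the ground. Starting from $z$, repeatedly solve $L\omega=-g^C$ on $C\setminus\{o_C\}$ and multiply by $\phi(\omega)$. At the current iterate put
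\[
\gamma=\frac{32N\,\|g^C\|_1}{M_2\eta_k},
\]
where the norm omits the root. By \eqref{internal}, initially $\gamma\le\frac1{32}$.

As long as the iterate is within a factor of $2$ of $z$, each arc of $E_2$ has Laplacian weight at least $M_2\eta_k/32$. The Cauchy--Schwarz inequality along a path to the root gives
\[
\|\omega\|_\infty^2\le\frac{32N}{M_2\eta_k}\,\omega^\top L\omega\le\gamma\,\|\omega\|_\infty .
\]
So $\|\omega\|_\infty\le\gamma$. By Lemma~\ref{lem:expand}, the new residual is $(3\omega-\omega^2)g^C+\rho$, with $\|\rho\|_1\le4\gamma\|g^C\|_1$. Hence $\gamma^+\le8\gamma^2$, and after $j$ steps $8\gamma_j\le4^{-2^j}$.

Each multiplier is within $2\gamma_j$ of one, and $\sum_j2\gamma_j\le\frac1{12}$. By induction, the iterates do stay within a factor of $2$ of $z$. Since $K\ge\log_2N$, the required residual is reached after $O(\log K)$ steps. The systems for different clusters form one block diagonal system.
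\end{proof}

\subsection{Predicting the Scales}\label{sec:predictor}

The predictor multiplies the profile of each cluster by one number. Define
\[
\beta_C=\sum_{v\in C\setminus\{0\}}|g^C_v(\bar z)|,
\]
which includes the residual at the root unless the root is the ground. Let $\lg a$ denote $\lceil\log_2a\rceil$ truncated to the interval $[0,4K+2]$, with $\lg\infty=4K+2$. For each cluster $C$, and each arc $e$ between distinct clusters, put
\[
p_C=\lg\frac{M_3\eta_k}{\beta_C},\qquad q_e=\lg\frac{M_3\eta_k}{m_e(\bar z)} .
\]
We write $e:C\to D$ if $e$ goes from $C$ to $D\neq C$. For $0\le h\le2K$, consider the system
\begin{equation}\label{scales}
s_C\le h,\qquad s_C\le p_C,\qquad 2s_C\le q_e+s_D\quad(e:C\to D).
\end{equation}
It reads $s\le T_h(s)$, where
\[
T_h(s)_C=\min\Big\{h,\ p_C,\ \min_{e:C\to D}\tfrac12(q_e+s_D)\Big\}.
\]
The map $T_h$ is monotone and contracts the maximum norm by $\frac12$. Iterating it from any solution of \eqref{scales} shows that its fixed point $s(h)$ is the greatest solution. Since $0$ is a solution, $0\le s(h)\le h\one$.

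For a level $\ell$ with $k<\ell\le K$, let $h=2(\ell-k)$, so that $2^{-h}=\eta_\ell/\eta_k$. Put $\hat s_C=h$ for the cluster of the ground. For the other clusters, take integers with $|\hat s_C-s_C(h)|\le2$. The \emph{predictor for level $\ell$} is
\[
\hat z_v=2^{\hat s_C-h}\,\bar z_v\qquad(v\in C).
\]

\begin{lemma}\label{lem:cost}
All predictors of one phase can be formed in $O(\nu N\Lambda)$ operations.
\end{lemma}

\begin{proof}
Define $\alpha_{C,0}=0$ and $\alpha_{C,j+1}=\min_{e:C\to D}\frac12(q_e+\alpha_{D,j})$, where an empty minimum is $\infty$. We claim that
\begin{equation}\label{walk}
s_C(h)=\min\Big\{s_C(2K),\ \min_{0\le j\le\nu}\big(\alpha_{C,j}+2^{-j}h\big)\Big\}.
\end{equation}
The inequality ``$\le$'' follows from $s(h)\le s(2K)$ and induction on $j$.

For the converse, choose at each cluster a term attaining the minimum in $T_h(s(h))$, and follow the chosen arcs from $C$. If this walk stops at a term $h$, it does so after some $j\le\nu$ arcs, and $s_C(h)\ge\alpha_{C,j}+2^{-j}h$. Otherwise let $\Delta=s(2K)-s(h)\ge0$. Along each chosen arc $C'\to D'$ we have $\Delta_{C'}\le\Delta_{D'}/2$. The walk either stops at a term $p_D$, where $\Delta_D=0$, or continues forever. In both cases $\Delta_C=0$. This proves \eqref{walk}.

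Tabulate the numbers $2^{2^i}$ for $i\le\log_2K+3$. With this table, binary search evaluates $\lg$ in $O(\Lambda)$ operations. It also finds $\lfloor a\rfloor$ and $2^{\lfloor a\rfloor}$ for any $a\in[0,4K+2]$ at the same cost.

Once per phase, compute all $p_C$, $q_e$ and $\alpha_{C,j}$. Also compute a vector $\bar s$ within $1$ of $s(2K)$, by applying $T_{2K}$ to zero $\log_2(2K)$ times. Round down $\bar s$ and the finite $\alpha_{C,j}$, and record the corresponding powers of two. This costs $O(\nu N\Lambda)$ operations. By \eqref{walk}, we may use
\[
\hat s_C=\min\Big\{\lfloor\bar s_C\rfloor,\ \min_{0\le j\le\nu}\big(\lfloor\alpha_{C,j}\rfloor+\lfloor2^{-j}h\rfloor\big)\Big\}.
\]
Each trial in Step 3 switches on one binary digit of the last accepted value of $h$. So each number $\lfloor2^{-j}h\rfloor$, and its power of two, is updated by at most one addition and one multiplication by a table entry. Each of the $O(\Lambda)$ predictors therefore costs $O(\nu^2)$ further operations.
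\end{proof}

\subsection{Convergence Analysis}

Call a point $z'\in\NN_\ell$, with $k<\ell\le K$, \emph{quiet} if both of the following hold:
\begin{itemize}
\item[(Q1)] every arc between distinct clusters has $m_e(z')<M_1\eta_\ell$;
\item[(Q2)] every nonrigid cluster contains an arc $e\in E_1$ with $m_e(z')<M_2\eta_\ell$.
\end{itemize}
The next lemma is the core of the analysis. It places no bound on the distance $\ell-k$.

\begin{lemma}\label{lem:quiet}
If $\NN_\ell$ contains a quiet point, then $\mathrm{Correct}(\hat z,\ell,Q)$ succeeds on the predictor for level $\ell$.
\end{lemma}

\begin{proof}
Let $z'$ be quiet. Put $y=z'/z$, $\lambda_C=y_{o_C}$, and $\tilde z_v=\lambda_C\bar z_v$ for $v\in C$. By Lemmas~\ref{lem:persist} and~\ref{lem:profile},
\begin{equation}\label{close}
\tilde z/4\le z'\le4\tilde z,\qquad z'=\tilde z\ \text{ at every root}.
\end{equation}
We first show that
\begin{equation}\label{feasible}
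m_e(\bar z)\,\lambda_C^2/\lambda_D\le M_3\eta_\ell\quad(e:C\to D),\qquad
\lambda_C\beta_C\le M_3\eta_\ell .
\end{equation}
The first quantity is $m_e(\tilde z)$. By \eqref{close} and (Q1), it is at most $64\,m_e(z')\le64M_1\eta_\ell$. For the second quantity there are three cases.

\emph{Case 1: $C$ is not rigid.} Take the arc $e=(u,v)$ supplied by (Q2). By Lemma~\ref{lem:persist},
\[
M_2\eta_\ell>m_e(z)\,\frac{y_u^2}{y_v}\ge\frac{M_1\eta_k}{8}\cdot\frac{\lambda_C}{8}.
\]
Since $\bar z=z$ on $C$, inequality \eqref{internal} gives $\beta_C\le3NM_1\eta_k$. Hence $\lambda_C\beta_C\le192NM_2\eta_\ell\le M_3\eta_\ell$.

\emph{Case 2: $C$ is rigid and contains the ground.} Then $\lambda_C=1$ and $\beta_C\le\eta_K\le\eta_\ell$.

\emph{Case 3: $C$ is rigid and does not contain the ground.} Now $\Psi_C$ is convex and homogeneous of degree one. Put $a=g^C(\tilde z)=\lambda_Cg^C(\bar z)$ and $a'=g^C(z')$. Away from the root, the entries of $a$ have total absolute value at most $\eta_\ell$. By (Q1), the argument for \eqref{internal} gives $\|a'\|_1\le3NM_1\eta_\ell$. Euler's identity, convexity and \eqref{close} yield
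\begin{align*}
\sum_{v\in C}a_v&=\Psi_C(\tilde z)\ge\sum_{v\in C}a'_v\frac{\tilde z_v}{z'_v}\ge-4\|a'\|_1,\\
\|a'\|_1&\ge\Psi_C(z')\ge\sum_{v\in C}a_v\frac{z'_v}{\tilde z_v}\ge a_{o_C}-4\eta_\ell .
\end{align*}
These inequalities bound $a_{o_C}$ from both sides. They give
$\lambda_C\beta_C=\|a\|_1\le4\|a'\|_1+5\eta_\ell\le M_3\eta_\ell$,
which completes the proof of \eqref{feasible}.

Now write $\lambda_C=2^{s'_C-h}$. Lemma~\ref{lem:persist} gives $-2\le s'_C\le h\le2K$. By \eqref{feasible},
\[
2^{s'_C}\le\frac{M_3\eta_k}{\beta_C},\qquad 2^{2s'_C-s'_D}\le\frac{M_3\eta_k}{m_e(\bar z)} .
\]
Both exponents are at most $4K+2$, so $s'$ solves \eqref{scales} despite the truncation in $\lg$. Thus $s'\le s(h)$. For the cluster of the ground, $s'_C=h$, and hence $s_C(h)=h=\hat s_C$. Consequently $|\hat s_C-s_C(h)|\le2$ for every cluster, and
\[
z'\le4\tilde z\le16\hat z .
\]

It remains to bound the residual of $\hat z$. The arguments of $\lg$ are at least $\frac14$. For $p_C$ this follows from $s'_C\ge-2$, and for $q_e$ from $m_e(\bar z)\le8M_1\eta_k$. Since $2^{\lg a}\le4a$ for $a\ge\frac14$, we obtain
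\[
2^{\hat s_C-h}\beta_C\le2^{p_C+2-h}\beta_C\le16M_3\eta_\ell,\qquad
m_e(\hat z)\le2^{q_e+6-h}m_e(\bar z)\le2^8M_3\eta_\ell
\]
for all clusters $C$ and all arcs $e$ between clusters. For $v\in C\setminus\{0\}$, the residual $g_v(\hat z)$ equals $2^{\hat s_C-h}g_v^C(\bar z)$ plus the contributions of such arcs. Therefore
\[
\|g(\hat z)\|_\infty\le(16+2^9N)M_3\eta_\ell\le Q\eta_\ell .
\]
Both conditions in \eqref{good} hold.
\end{proof}

\begin{theorem}\label{thm:main}
For all groups, all positive weights, all $d\in\RR^n$ and all $0<\eps\le\frac12$, Algorithm 1, with the preprocessing of Section~\ref{sec:network}, returns $x$ such that
\[
P(x)-P(x^*)\le\tfrac12\eps^2\|d\|_\infty^2,\qquad \|x-x^*\|\le\eps\|d\|_\infty .
\]
It solves $O(\nu\log\nu\,\log\log(\nu/\eps))$ symmetric diagonally dominant systems, each of order at most $\nu$ and with $O(N)$ nonzero entries. In exact unit-cost arithmetic it uses
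\[
O\big(\nu^4\log\nu\,\log\log(\nu/\eps)\big)
\]
operations. The implied constants are absolute.
\end{theorem}

\begin{proof}
Suppose Step 3 ends with $\ell<K$. Consider the lowest zero binary digit of $\ell-k$. When the loop reached that digit, it tested exactly the level $\ell+1$, and the test failed. By Lemma~\ref{lem:quiet}, the set $\NN_{\ell+1}$ contains no quiet point.

The point produced in Step 4 therefore violates (Q1) or (Q2). If it violates (Q1), the next Step 1 joins two components of $E_1$. If it violates (Q2), all arcs of $E_1$ in some nonrigid cluster will belong to $E_2$, which joins two components of $E_2$. Each of these two graphs has at most $\nu+1$ vertices and never loses an arc. Hence there are at most $2\nu+1$ phases.

A phase solves $O(\Lambda)$ systems in Step 2, $O(\Lambda\log\nu)$ in Step 3, and $O(\log\nu)$ in Step 4. Each system is positive definite and costs $O(\nu^3)$ operations by Gaussian elimination. Together with Lemma~\ref{lem:cost} and $N\le\nu^2$, this gives both counts.

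The final point lies in $\NN_K$. By \eqref{gap} and the preprocessing estimate, its objective error in the normalized problem is at most $\eps^2/4$. The bound on the distance follows because $P$ is $1$-strongly convex.
\end{proof}

\begin{remark}
Descent steps alone need only $O(\log(\nu/\eps))$ systems, which is the better bound at moderate accuracy. Choosing between the two methods gives
$O(\min\{\log(\nu/\eps),\ \nu\Lambda\log\nu\})$ systems.
\end{remark}

\section{Recovering the Exact Support with Duality}\label{sec:exact}

The penalty $R$ is the support function of
\[
\DD=\Big\{\sum_jW_j^\top\xi_j:\ \|\xi_j\|\le1\text{ for all }j\Big\}.
\]
The Fenchel dual of \eqref{prox} is the projection of $d$ onto $\DD$, and that projection equals $d-x^*$. In particular,
\begin{equation}\label{dist}
\|x^*\|=\operatorname{dist}(d,\DD).
\end{equation}
With slack variables $\sigma_j$ and $\zeta_j$, the primal-dual optimality conditions are the quadratic equations
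\begin{equation}\label{kkt}
\begin{gathered}
x+\sum_jW_j^\top\xi_j=d,\qquad \|\xi_j\|^2+\sigma_j^2=1,\\
\|W_jx\|^2=t_j^2,\qquad t_j=\zeta_j^2,\qquad \xi_j^\top W_jx=t_j .
\end{gathered}
\end{equation}
This system has a real solution, and every real solution has $x=x^*$.

We use two published results.
\begin{itemize}
\item Suppose an integer polynomial of degree at most four in $q$ variables, with coefficients of at most $\tau$ bits, has a real zero. Then it has a real zero of norm at most $2^{\tau2^{O(q)}}$, with an explicit constant \cite{BR10}.
\item A decision problem on binary inputs that is solvable in polynomially many unit-cost operations lies in $\mathrm P^{\mathrm{PosSLP}}$, and hence in the counting hierarchy \cite{ABKM09}. Here PosSLP asks whether an integer given by an arithmetic circuit is positive.
\end{itemize}

\begin{theorem}\label{thm:exact}
Let $d$, the weights and a vector $\bar x$ be rational, and let $\tau$ be a given bound on their total bit length. The signs of all entries of $x^*-\bar x$, including which entries vanish, can be determined in
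\[
O\big(\nu^4(N+\log\tau)\log\nu\big)
\]
unit-cost operations. In particular, this bound holds for the support of $x^*$ and for testing $d\in\DD$. The corresponding decision problems lie in $\mathrm P^{\mathrm{PosSLP}}$.
\end{theorem}

\begin{proof}
Suppose $x_i^*\ne\bar x_i$. Append the equation $\chi\,(x_i-\bar x_i)=1$ to \eqref{kkt}, with a new variable $\chi$. Move all terms to one side, add the squares of the equations, and clear denominators. The result is an integer polynomial of degree at most four in $O(N)$ variables, with coefficients of $O(\tau)$ bits.

This polynomial has a real zero, and every real zero has $\chi=1/(x_i^*-\bar x_i)$. The first cited result therefore gives
\[
|x_i^*-\bar x_i|\ge\delta:=2^{-\tau2^{cN}}
\]
for an absolute constant $c$.

Square $\frac12$ repeatedly, $O(N+\log\tau)$ times, to obtain $\eps$ with $\eps\|d\|_\infty<\delta/2$. Let $x$ be the output from Theorem~\ref{thm:main}, for which now $\Lambda=O(N+\log\tau)$. Then $x_i^*=\bar x_i$ holds exactly when $|x_i-\bar x_i|\le\eps\|d\|_\infty$. Otherwise $x_i-\bar x_i$ has the correct sign.

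Taking $\bar x=0$ gives the support, and \eqref{dist} gives the membership test. The last assertion follows from the second cited result.
\end{proof}

\begin{remark}
A vector $\bar x$ solves \eqref{model} exactly when $\bar x=\Prox_R(\bar x-\nabla f(\bar x))$. Theorem~\ref{thm:exact} thus gives an exact optimality test for every rational candidate in an overlapping group Lasso least-squares problem with rational data. The design matrix may be arbitrary. The case $\bar x=0$ decides whether a given penalty level makes the empty model optimal.
\end{remark}

\section{Limits of the Results}\label{sec:limits}

The following examples use only groups of size two, with one weight per group.

\begin{proposition}\label{prop:limits}\hfill
\begin{itemize}
\item[(a)] Let $n\ge2$, take the groups $\{i,i+1\}$ for $1\le i<n$ with unit weights, and let $d=(\frac12,1,\dots,1)$. Then $0<\|x^*\|\le2^{-2^{n-1}}$.
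\item[(b)] For the single group $\{1,2\}$ with unit weights and $d=(1,1)$, every algorithm in our model needs at least $\log_2\log_2(1/\eps)-O(1)$ operations to reach accuracy $\eps$.
\item[(c)] Deciding whether $\sum_j\sqrt{a_j}\ge c$, for positive integers $a_1,\dots,a_J,c$, reduces in polynomial time to deciding whether $x^*=0$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Put $\delta_1=\frac12$ and $\delta_{i+1}=1-\sqrt{1-\delta_i^2}$. Then $0<\delta_{i+1}\le\delta_i^2$.

Suppose $d\in\DD$. By induction, the group $\{i,i+1\}$ must contribute at least $\delta_i$ to coordinate $i$. It can then contribute at most $1-\delta_{i+1}$ to coordinate $i+1$. This is impossible at the last coordinate, so $d\notin\DD$.

On the other hand, the contributions $(\delta_i,1-\delta_{i+1})$ give a point of $\DD$ at distance $\delta_n$ from $d$. The claim follows from \eqref{dist}.

(b) Here $1-x_1^*=1/\sqrt2$. After $T$ operations, each computed number has the form $A(\eps)/B(\eps)$, where $A$ and $B$ are integer polynomials and $B(\eps)\neq0$. The absolute coefficient sums of $A$ and $B$ are at most $U=2^{O(2^T)}$, since one operation replaces such a bound $U$ by at most $2U^2$.

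Suppose $|A(\eps)/B(\eps)-1/\sqrt2|\le\eps$. Then $|2A(\eps)^2-B(\eps)^2|\le4\eps B(\eps)^2$. Let $j$ be the lowest degree that occurs in $B$. Since $\sqrt2$ is irrational, the polynomial $2A^2-B^2$ has a nonzero term of degree at most $2j$. Hence
\[
\eps^{2j}(1-3U^2\eps)\le|2A(\eps)^2-B(\eps)^2|\le4U^2\eps^{2j+1}.
\]
So $7U^2\eps\ge1$, which gives the bound on $T$.

(c) Use coordinates $0,1,\dots,J$ and the groups $\{0,j\}$ with weight $(a_j+1)/2$. Let $d_0=c$ and $d_j=(a_j-1)/2$. Once group $j$ supplies $d_j$, its contribution to coordinate $0$ ranges over $[-\sqrt{a_j},\sqrt{a_j}]$. Thus $d\in\DD$ exactly when $c\le\sum_j\sqrt{a_j}$.
\end{proof}

Part (a) shows that the doubly exponential accuracy in the proof of Theorem~\ref{thm:exact} is needed by any thresholding argument. Part (b) shows that the operation count in Theorem~\ref{thm:main} has the optimal dependence on $\eps$. The problem in (c) is not known to lie in P, or even in NP \cite{ABKM09}. A polynomial bit-complexity version of Theorem~\ref{thm:exact} would settle both questions.

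\section{Conclusions}\label{sec:concl}

In exact arithmetic, the overlapping group Lasso proximal mapping has the same dependence on accuracy as a square root, up to a polynomial factor in the size of the instance. This holds uniformly over overlaps, weights and inputs. For rational data, the exact sparsity pattern follows in polynomially many unit-cost operations, without any nondegeneracy assumption.

The results are theoretical. We have not optimized the constants or run experiments, and the numbers formed by the algorithm can be very long. Three questions remain open here. One is how far the factor $\nu$ in the number of linear systems can be reduced. Another is whether all supports along the regularization path can be found with a similar bound. The last is whether the support problem is as hard as PosSLP itself.

\end{document}
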